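# One-hidden-layer q-deformed hyperbolic tangent networks save a dimension over ReLU and arctangent networks in multivariate wave approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Banach space valued superpositions of plane waves on the unit ball of $\mathbb R^N$. The frequencies lie in $\kappa\Sigma$, where $\Sigma$ is a compact real analytic manifold of dimension $d$ and $\kappa$ is large. We construct linear neural network operators with one hidden layer and real inner weights, activated by the $q$-deformed and $\lambda$-parametrized hyperbolic tangent with small $q$. With $O(\kappa^d\ln\kappa)$ neurons they approximate every such superposition of unit mass uniformly, to within any fixed negative power of $\kappa$. If $\Sigma$ is non-conical, for example a sphere, we prove that some of these functions need order $\kappa^d$ neurons for every locally square integrable activation. They need order $\kappa^{d+1}$ neurons for ReLU, its powers, the arctangent and rational activations. These lower bounds hold for one hidden layer, arbitrary weights and a fixed small relative $L_2$ error. Consequently, for every $N\ge2$ there are functions whose $L_2$ approximation exponent by hyperbolic tangent networks is at least twice that by any of these other networks. Our outer weights are exponentially large, and we show that this is essentially unavoidable when the inner weights are polynomially bounded.

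## 1. Introduction

The quantitative theory of neural network operators was initiated by Anastassiou [1] and developed for sigmoidal activations by Chen and Cao [4] and many others. In [3], Anastassiou proves multivariate, Banach space valued Jackson inequalities for operators built from the $q$-deformed and $\lambda$-parametrized hyperbolic tangent $g_{q,\lambda}$. Inequalities of the same form hold for the arctangent and other sigmoids [2].

On Sobolev classes too, the usual activations share the rate $n^{-s/N}$, apart from the saturation of piecewise polynomial ones; see [13], [17], [12], [6], [9]. The advantage of smooth activations found in [10] comes from that saturation. The comparisons of activations in [5] and [18] allow extra layers.

This work is motivated by a question that [3] leaves open. With one hidden layer, in a fixed dimension and below saturation, can $g_{q,\lambda}$ give a better order of approximation than another sigmoid?

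We show that it can, by a full dimension. Suppose that the frequencies of a function lie in $\kappa\Sigma$, with $\Sigma$ analytic of dimension $d$. The general theorems above use at least order $\kappa^N$ neurons. One can also use $\kappa^d$ plane waves and spend order $\kappa$ neurons on each, which gives $\kappa^{d+1}$. For non-conical $\Sigma$ we prove that ReLU, its powers, the arctangent and rational activations cannot improve on $\kappa^{d+1}$. In contrast, $g_{q,\lambda}$ needs only $O(\kappa^d\ln\kappa)$ neurons, and no activation can improve on $\kappa^d$ (Theorem 3.4).

For example, at a fixed small relative $L_2$ error, the Bessel function $J_0(\kappa|x|)$ on the unit disc needs at least $c\kappa^2$ ReLU or arctangent neurons. It needs only $O(\kappa\ln\kappa)$ hyperbolic tangent neurons. We also treat all solutions of the Helmholtz equation in a larger ball (Theorem 3.2), obtain a doubling of approximation exponents (Theorem 3.5), and bound the necessary size of the weights (Theorem 3.6). Since the weights are exponentially large, these results concern expressive power and do not give a stable numerical method.

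Plane wave approximation of Helmholtz solutions is well known [14], and complex frequencies are used in [16]. Those waves satisfy the equation, whereas our neurons are monotone ridge functions. The deformation parameter turns $g_{q,\lambda}$ into a real exponential. We then join real exponentials to the required waves along one analytic curve, and apply classical rational interpolation [19].

The lower bounds use the orthogonal expansion of ridge functions due to Logan and Shepp [11] and Petrushev [17]. For radial functions, lower bounds on the number of ridge directions go back to Oskolkov [15] and to Konovalov, Leviatan and Maiorov [8]; see also [7]. Our bound $\kappa^d$ is of that kind. To get the further factor $\kappa$, we use a test function that avoids the knots or poles of the neurons. Nonnegative polynomials vanishing at prescribed nodes, from which it is built, are a familiar device in the theory of cubature.

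Throughout, a $\sigma$-network with $n$ neurons is a function

$$c_0+\sum_{j=1}^n c_j\,\sigma(a_j\cdot x+b_j),\qquad a_j\in\mathbb R^N,\ b_j\in\mathbb R. \tag{1}$$

The inner weights $a_j$, the thresholds $b_j$ and the outer weights $c_j$ are unrestricted unless we say otherwise. The $c_j$ lie in the space in which the approximated function takes its values.

## 2. About $g_{q,\lambda}$ for small $q$, plane waves and ridge functions

Let $B$ be the closed unit ball of $\mathbb R^N$, $N\ge2$. Let $S$ be the unit sphere, with normalized measure $d\theta$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $B$. We always assume $\kappa\ge2$ and $0<\varepsilon\le\frac12$, and we put
$$\ell:=\ln(\kappa/\varepsilon).$$

The activation function of [3] is

$$g_{q,\lambda}(t)=\frac{e^{\lambda t}-qe^{-\lambda t}}{e^{\lambda t}+qe^{-\lambda t}}=\tanh\Big(\lambda t-\tfrac12\ln q\Big),\qquad q,\lambda>0. \tag{2}$$

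Thus $g_{q,\lambda}$-networks and $\tanh$-networks are the same functions. We normalize a neuron as

$$E_q(y):=\frac{1-g_{q,\lambda}(-y/(2\lambda))}{2q}=\frac{e^y}{1+qe^y},$$

so that

$$0\le e^y-E_q(y)\le qe^{2y},\qquad y\in\mathbb R. \tag{3}$$

Our first result says that all the waves along an analytic curve can share the same real exponentials.

**Lemma 2.1.** *Let $\gamma$ be a holomorphic map from a neighbourhood of $\{|z|\le2\}$ to $\mathbb C^N$. Suppose that $\gamma$ is real on the real axis and that $|\gamma|\le\kappa$ on the disc. There are $n\le C(\kappa+\ell)\ell$ vectors $a_j\in\mathbb R^N$, $|a_j|\le5\kappa$, with the following property. For each $s\in[-\frac12,\frac12]$ there are $\psi_j\in\mathbb C$ with $\sum|\psi_j|\le e^{Cn}$ and*

$$\Big|e^{i\gamma(s)\cdot x}-\sum_{j=1}^n\psi_je^{a_j\cdot x}\Big|\le\varepsilon,\qquad x\in B. \tag{4}$$

*The constant $C$ is absolute.*

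**Proof.** Put $p=\lceil\log_2(4\kappa/\varepsilon)\rceil\ge4$ and $R=1+3/p\le2$. Fix $x\in B$ and define

$$\Psi(z)=\cosh(\chi y)+i\,\frac{\sinh(\chi y)}{\chi},\qquad y=\gamma(z)\cdot x,\quad \chi^2=z^p-1. \tag{5}$$

Only even powers of $\chi$ occur, so $\Psi$ is holomorphic near $\{|z|\le R\}$. On this disc $|\chi|\le(1+e^3)^{1/2}<5$. Hence $|\Psi|\le(1+\kappa)e^{5\kappa}\le e^{6\kappa}$ there.

At $s\in[-\frac12,\frac12]$ the number $y$ is real, and $\chi=i\beta$ with $\beta$ real and $|\beta-1|\le2^{-p}$. So $\Psi(s)=\cos\beta y+i\beta^{-1}\sin\beta y$, and

$$|\Psi(s)-e^{iy}|\le2|y|\,|\beta-1|\le\varepsilon/2. \tag{6}$$

Now take the nodes $z_j=1+(1+j/\nu)/p$, $1\le j\le\nu$, where $\nu=\lceil10p(6\kappa+\ln(4/\varepsilon))\rceil$. At these points $\chi_j=(z_j^p-1)^{1/2}$ is real and lies in $[1,5]$. Therefore

$$\Psi(z_j)=\sum_{\pm}\tfrac12(1\pm i/\chi_j)\,e^{\pm\chi_j\gamma(z_j)\cdot x} \tag{7}$$

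is a combination of two real exponentials, with coefficients of modulus at most $1$.

The product
$$\mathcal B(z)=\prod_{j=1}^\nu\frac{R(z-z_j)}{R^2-z_jz}$$
has modulus $1$ on $|z|=R$. By the residue theorem,

$$\Psi(s)-\sum_{j=1}^\nu\frac{\mathcal B(s)}{\mathcal B'(z_j)(s-z_j)}\Psi(z_j)=\frac{\mathcal B(s)}{2\pi i}\oint_{|z|=R}\frac{\Psi(z)\,dz}{\mathcal B(z)(z-s)}. \tag{8}$$

The $j$-th factor of $\mathcal B(s)$ has modulus
$$1-\frac{(R-z_j)(R+s)}{R^2-z_js}\le1-\frac1{10p}.$$
So the right side of (8) has modulus at most $2e^{6\kappa-\nu/(10p)}\le\varepsilon/2$. The coefficients in (7) and (8) do not depend on $x$. Together with (6), this proves (4) with $n=2\nu$.

It remains to bound the coefficients. As $R^2-1\le9/p$, the $k$-th factor of $\mathcal B$ has modulus at least $|k-j|/(9\nu)$ at $z_j$. The derivative of the $j$-th factor at $z_j$ is at least $\frac13$. Hence
$$|\mathcal B'(z_j)|\ge\frac{(j-1)!\,(\nu-j)!}{3(9\nu)^{\nu-1}}\ge\tfrac13(18e)^{-\nu},$$
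which gives $\sum|\psi_j|\le e^{Cn}$. ∎

**Definition 2.1.** An *analytic $d$-set* $\Sigma\subset\mathbb R^N$, $d\ge1$, is a finite union of sets $\gamma([-\frac12,\frac12]^d)$. Here each $\gamma$ is holomorphic near the polydisc $\{|z_k|\le2\}\subset\mathbb C^d$ and is real at real points. We let $\Gamma\ge1$ be a bound for all the $|\gamma|$ on the polydisc.

We call $\Sigma$ *non-conical* if, for one of these maps, $\gamma,\partial_1\gamma,\dots,\partial_d\gamma$ are linearly independent at some interior point of the cube.

Every compact real analytic submanifold of dimension $d$ is an analytic $d$-set. The sphere $S$ is non-conical, with $d=N-1$.

**Theorem 2.1.** *Let $\Sigma$ be an analytic $d$-set. There are*

$$n\le C(\kappa+\ell)^d\,\ell \tag{9}$$

*vectors $a_j\in\mathbb R^N$ with $|a_j|\le5\Gamma\kappa$, and Borel functions $\psi_j:\Sigma\to\mathbb C$ with $\sum|\psi_j|\le e^{C(\kappa+\ell)\ell}$, such that*

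$$\Big|e^{i\kappa\omega\cdot x}-\sum_{j=1}^n\psi_j(\omega)E_q(a_j\cdot x)\Big|\le\varepsilon,\qquad \omega\in\Sigma,\ x\in B, \tag{10}$$

*whenever $0<q\le e^{-C(\kappa+\ell)\ell}$. The constant $C$ depends only on $d$, $\Gamma$ and the number of maps $\gamma$.*

**Proof.** It is enough to treat one map $\gamma$. Suppose that a function of one variable is holomorphic and bounded by $M$ on $|z|\le2$. By Hermite's formula, its interpolant at the $\nu$ Chebyshev nodes of $[-\frac12,\frac12]$ has error at most $2M(2/3)^\nu$ on that interval. The Lebesgue constant of these nodes is at most $\nu$.

Interpolate $e^{i\kappa\gamma(s)\cdot x}$ in this way in each of the variables $s_2,\dots,s_d$. The error is at most $2d\nu^de^{\Gamma\kappa}(2/3)^\nu$. This is at most $\varepsilon/4$ for some $\nu\le C(\kappa+\ell)$.

For each of the $\nu^{d-1}$ nodes $s'$, apply Lemma 2.1 to $z\mapsto\kappa\gamma(z,s')$, with bound $\Gamma\kappa$ and accuracy $\varepsilon/(4\nu^{d-1})$. Each application uses at most $C(\kappa+\ell)\ell$ exponentials. This gives (9), the stated bound on the coefficients, and a further error of at most $\varepsilon/4$.

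By (3), replacing the exponentials by $E_q$ costs at most $qe^{10\Gamma\kappa}\sum|\psi_j|$. After enlarging $C$, this is at most $\varepsilon/4$.

Finally, choose a finite $\varepsilon/(4\kappa)$-net in $\Sigma$. For each $\omega$, use the coefficients of the first nearest point of the net. This makes the $\psi_j$ Borel and costs at most $\varepsilon/4$. ∎

We can now define the operators. Let $(X,\|\cdot\|_X)$ be a complex Banach space and $\mu$ a finite positive Borel measure on $\Sigma$. For a Bochner integrable $h:\Sigma\to X$, put

$$f(x)=\int_\Sigma e^{i\kappa\omega\cdot x}h(\omega)\,d\mu(\omega). \tag{11}$$

We call $\int\|h\|_X\,d\mu$ the *mass* of this superposition. With the data of Theorem 2.1 and any $\lambda>0$, set

$$W_n(f,x):=\sum_{j=1}^n\Big(\int_\Sigma\psi_jh\,d\mu\Big)\frac{1-g_{q,\lambda}\big(-a_j\cdot x/(2\lambda)\big)}{2q}. \tag{12}$$

The measure $h\,d\mu$ is determined by $f$, so $W_n$ is a linear operator. Its hidden layer depends neither on $f$ nor on $X$.

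For the lower bounds we need two facts about ridge functions. For integers $r\ge0$ put
$$w_r(t)=(1-t^2)^{(N-1)/2+r},\qquad -1\le t\le1.$$
Let $\|\cdot\|_{(r)}$ be the norm of $L_2(w_r)$, and let $U_{k,r}$ be its orthonormal polynomials. These are Gegenbauer polynomials, and Rodrigues' formula gives

$$(w_rU_{k,r})'=-\sqrt{(k+1)(k+N+2r-1)}\;w_{r-1}U_{k+1,r-1},\qquad r\ge1. \tag{13}$$

The first fact is a form of the expansion in [11], [17]. We include its short proof.

**Lemma 2.2.** *Let $F(\theta,t)=\sum_{k\le D}A_k(\theta)U_{k,0}(t)$. Suppose that each $A_k$ is a real spherical polynomial of degree at most $k$, with $A_k(-\theta)=(-1)^kA_k(\theta)$. Then there is a polynomial $T$ such that*

$$\int_BT(x)\varphi(\theta\cdot x)\,dx=\int_{-1}^1\varphi(t)F(\theta,t)w_0(t)\,dt \tag{14}$$

*for all $\theta\in S$ and $\varphi\in L_2(w_0)$, and*
$$\|T\|_2^2\le C_N(D+1)^{N-1}\int_S\|F(\theta,\cdot)\|_{(0)}^2\,d\theta.$$

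**Proof.** Write $U_k=U_{k,0}$, and let $v$ be the volume of the unit ball of $\mathbb R^{N-1}$. Parametrize the slice $\{x\in B:\theta\cdot x=t\}$ by $t\theta+\sqrt{1-t^2}\,y$, where $y\perp\theta$ and $|y|\le1$. The integral of a polynomial $P$ over this slice is $w_0(t)p(t)$, where $p$ is a polynomial, $\deg p\le\deg P$ and $p(1)=vP(\theta)$.

It follows that $U_k(\eta\cdot x)$, $\eta\in S$, is orthogonal on $B$ to all polynomials of degree less than $k$. Its own $p$ is therefore a multiple of $U_k$. So its slice integral equals
$$v\,w_0(t)\,U_k(t)\,U_k(\eta\cdot\theta)/U_k(1).$$

Put $d_k=\binom{k+N-1}{N-1}$. Then $d_kU_k/U_k(1)$ is the Gegenbauer polynomial $C_k^{N/2}$. Comparing its generating function with the Poisson kernel shows that $C_k^{N/2}(\eta\cdot\theta)$ reproduces the spherical harmonics of degrees $k,k-2,\dots$. In particular it reproduces $A_k$. Hence
$$T(x)=\sum_k\frac{d_k}{v}\int_SA_k(\eta)U_k(\eta\cdot x)\,d\eta$$
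has slice integrals $w_0F$, which is (14). Taking $\varphi=U_k$ in (14) gives $\|T\|_2^2=\sum_k(d_k/v)\int_SA_k^2\,d\theta$. ∎

The second fact supplies a multiplier which is close to $1$ on average but has prescribed zeros.

**Lemma 2.3.** *Let $\nu\in\mathbb N$, let $\eta_1,\dots,\eta_n\in S$, and let $Q_1,\dots,Q_n$ be nonzero real polynomials. There is a polynomial $\rho(\theta,t)$, of degree at most $2\nu$ in $\theta$ and in $t$, such that:*

*(i) $0\le\rho\le1$ and $\rho(-\theta,-t)=\rho(\theta,t)$ on $S\times[-1,1]$;*

*(ii) $Q_j$ divides $\rho(\eta_j,\cdot)$ for each $j$;*

*(iii) the function $\Pi(\theta):=\int_{-1}^1(1-\rho(\theta,t))\,dt$ satisfies*

$$\int_S\Pi\,d\theta\le C_N\,\nu^{-N}\sum_j\min\{\deg Q_j,\nu\}. \tag{15}$$

**Proof.** Let $V$ be the space of real functions $p(\theta,\phi)$ that are spherical polynomials in $\theta$ and trigonometric polynomials in $\phi$, of degree at most $\nu$ in each. Give $V$ the inner product of the invariant probability measure. Then $\dim V\ge c_N\nu^N$. By rotation invariance, the squares of an orthonormal basis of $V$ add up to the constant $\dim V$.

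Let $V_0$ consist of those $p\in V$ for which, for every $j$, the trigonometric polynomials $p(\eta_j,\phi)$ and $p(-\eta_j,\phi+\pi)$ are divisible by $Q_j(\cos\phi)$. Each divisibility imposes at most $\min\{2\deg Q_j,2\nu+1\}$ linear conditions. So
$$\operatorname{codim}V_0\le6\sum_j\min\{\deg Q_j,\nu\}.$$

Let $\tilde\rho$ be the sum of the squares of an orthonormal basis of $V_0$, divided by $\dim V$. Then $0\le\tilde\rho\le1$, and $1-\tilde\rho$ has mean $\operatorname{codim}V_0/\dim V$.

The isometries $(\theta,\phi)\mapsto(\theta,-\phi)$ and $(\theta,\phi)\mapsto(-\theta,\phi+\pi)$ preserve $V_0$. They also preserve $\tilde\rho$, since it does not depend on the basis. Hence $\tilde\rho(\theta,\phi)=\rho(\theta,\cos\phi)$, where $\rho$ satisfies (i) and (ii). Finally, $|dt|\le|d\phi|$ gives (15). ∎

**Definition 2.2.** Let $r\ge2$ be even, and let $\varphi\in L_2(w_0)$ be real. The *cost* $D_r(\varphi)$ is the least integer $D\ge0$ for which one of the following holds:

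(a) $\varphi$ is a piecewise polynomial of degree less than $r$, with at most $D/r$ breakpoints;

(b) $\varphi\in C^r[-1,1]$, and $\varphi^{(r)}=P/Q$ with real polynomials $P,Q$ of degree at most $D$.

If there is no such $D$, we put $D_r(\varphi)=\infty$.

An activation $\sigma$ is *of rational type* if it is a piecewise polynomial with finitely many pieces, or if it is smooth on $\mathbb R$ and one of its derivatives is rational.

Examples are the Heaviside function, ReLU and its integer powers, compactly supported B-splines, rational functions without real poles, and the arctangent. For each such $\sigma$ there are $r$ and $D$ such that every function $c\,\sigma(at+b)$ has cost at most $D$. Constants have cost $0$.

## 3. Multivariate neural network approximations of waves

We start with the direct estimates.

**Theorem 3.1.** *Let $\Sigma$ be an analytic $d$-set, let $f$ be as in (11), and let $n$ and $q$ be as in Theorem 2.1. Then*

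$$\sup_{x\in B}\|W_n(f,x)-f(x)\|_X\le\varepsilon\int_\Sigma\|h\|_X\,d\mu. \tag{16}$$

*In particular, for fixed $s\ge1$, the accuracy $\varepsilon=\kappa^{-s}$ is reached with $O(\kappa^d\ln\kappa)$ neurons.*

**Proof.** Multiply the difference in (10) by $h(\omega)$ and integrate. ∎

For the Helmholtz equation no representation (11) has to be assumed. The outer weights are then integrals of the solution itself.

**Theorem 3.2.** *There are $n\le C_N(\kappa+\ell)^{N-1}\ell^2$ vectors $a_j\in\mathbb R^N$, continuous scalar functions $k_j$ on $2B$, and a number $q>0$ with the following property. Let $u\in C(2B,X)$ be a $C^2$ solution of $\Delta u+\kappa^2u=0$ in the interior of $2B$. Then*

$$\sup_{x\in B}\Big\|u(x)-\sum_{j=1}^n\Big(\int_{2B}k_ju\,dy\Big)E_q(a_j\cdot x)\Big\|_X\le\varepsilon\int_{2B}\|u\|_X\,dy. \tag{17}$$

**Proof.** For an even integer $p\ge2N$ put
$$\phi(\tau)=\Big(\frac{\sin(\tau/p)}{\tau/p}\Big)^p,\qquad \Theta(\tau)=\frac{\phi(\tau-\kappa)+\phi(\tau+\kappa)}{1+\phi(2\kappa)}.$$
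Then $\Theta$ is even and entire, $|\Theta(\tau)|\le2e^{|\operatorname{Im}\tau|}$, and $\Theta(\kappa)=1$. By the Paley–Wiener–Schwartz theorem, the continuous radial function
$$\mathcal K(x)=(2\pi)^{-N}\int_{\mathbb R^N}\Theta(|\xi|)e^{i\xi\cdot x}\,d\xi$$
is supported in $B$.

The mean of $u$ over the sphere of radius $t<1$ about $x\in B$ is $u(x)\int_S\cos(\kappa t\theta_1)\,d\theta$. Therefore
$$\int_{2B}\mathcal K(x-y)u(y)\,dy=\Theta(\kappa)u(x)=u(x),\qquad x\in B.$$
So it is enough to approximate $\mathcal K(x-y)$ by $\sum k_j(y)E_q(a_j\cdot x)$, within $\varepsilon$ on $B\times2B$.

If $\tau\ge0$ and $|\tau-\kappa|\ge2p$, then $0\le\Theta(\tau)\le2^{1-p}(2p/|\tau-\kappa|)^{2N}$. These frequencies contribute at most $C2^{-p}(\kappa+p)^N$ to $\mathcal K$. Fix $p\le C\ell$ so that this is at most $\varepsilon/2$.

The remaining frequencies $\xi=\tau\theta$ fill a set of volume at most $C(\kappa+p)^N$. For them it suffices to approximate $e^{i\tau\theta\cdot x}$ within $\varepsilon'=c\varepsilon(\kappa+p)^{-N}$, with bounded Borel coefficients. Note that $\ln(1/\varepsilon')\le C\ell$.

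The variable $\tau$ ranges over an interval of length at most $4p$. Interpolation in $\tau$ at $\nu$ Chebyshev nodes $\tau_i$ has error at most $(4p)^\nu/\nu!$. This is at most $\varepsilon'/2$ for some $\nu\le C\ell$. Now apply Theorem 2.1 to each sphere $\tau_i(\kappa+2p)^{-1}S$, with frequency $\kappa+2p$ and accuracy $\varepsilon'/(2\nu)$. The constants are uniform in $i$, and one small $q$ serves for all $i$. Each sphere needs at most $C(\kappa+\ell)^{N-1}\ell$ neurons. Integration in $\xi$ gives the functions $k_j$. ∎

We come to the main lower bound. It says that, for activations of rational type, waves in separated directions cannot share neurons. Put

$$u_\kappa(x)=\int_S\cos(\kappa\theta\cdot x)\,d\theta. \tag{18}$$

This is $J_0(\kappa|x|)$ for $N=2$, and $\sin(\kappa|x|)/(\kappa|x|)$ for $N=3$.

**Theorem 3.3.** *Let $r\ge2$ be even. There are constants $c>0$ and $A\ge4$, depending only on $N$ and $r$, such that the following holds for $\kappa\ge A$. Let*
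$$G(x)=\sum_{j=1}^n\varphi_j(\eta_j\cdot x),\qquad \mathcal D=\sum_{j=1}^n\min\{D_r(\varphi_j),\kappa\},$$
*where $\eta_j\in S$ and the $\varphi_j\in L_2(w_0)$ are real.*

*(i) Let $u(x)=\sum_{i=1}^m\cos(\xi_i\cdot x)$, where $\kappa/2\le|\xi_i|\le\kappa$ and the lines $\mathbb R\xi_i$ make pairwise angles at least $A/\kappa$. If $\mathcal D\le c\,m\kappa$, then $\|u-G\|_2\ge c\sqrt m$.*

*(ii) If $\mathcal D\le c\kappa^N$, then $\|u_\kappa-G\|_2\ge c\kappa^{-(N-1)/2}$.*

*Moreover, $\|u\|_2\le C_N\sqrt m$ and $\|u_\kappa\|_2\le C_N\kappa^{-(N-1)/2}$. So in both cases the relative error is bounded below.*

**Proof.** We construct a function $T$ that is orthogonal to $G$ and well correlated with the target. Below, $C$ depends only on $N$ and $r$, and not on $A$ or $c$. We first prove (i), and write $\xi_i=\omega_i\theta_i$ with $\omega_i=|\xi_i|$.

*Step 1. The radial factors.* For $\kappa/2\le\omega\le\kappa$, let $h_\omega$ be the orthogonal projection of $\cos\omega t$, in $L_2(w_r)$, onto the span of the $U_{k,r}$ with $\delta\kappa<k\le4\kappa$. The number $\delta\in(0,1)$ will be fixed shortly. The polynomial $h_\omega$ is even.

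As $\kappa\to\infty$, we have $\|\cos\omega t\|_{(r)}^2\to\frac12\int w_r$. By Taylor's formula, the part of the expansion with $k>4\kappa$ tends to $0$. Let $p$ be the part with $k\le\delta\kappa$. Integration by parts and (13) give
$$\|p\|_{(r)}^2=-\frac1\omega\int_{-1}^1(w_rp)'\sin\omega t\,dt\le\frac{3(\delta\kappa+N+2r)}{\kappa}\,\|p\|_{(r)}.$$
So we can fix $\delta=\delta(N,r)$ such that, for large $\kappa$,

$$\beta:=\tfrac13\int_{-1}^1 w_r\,dt\le\|h_\omega\|_{(r)}^2=\int_{-1}^1w_rh_\omega\cos\omega t\,dt\le2. \tag{19}$$

*Step 2. The angular factors.* Let $\nu=\lfloor\delta\kappa/(2N+4)\rfloor$, which is comparable with $\kappa$. Put
$$\Phi_i(\theta)=\Big(\frac{\sin\nu\alpha}{\nu\sin\alpha}\Big)^{2N},\qquad\cos\alpha=\theta_i\cdot\theta.$$
This is an even, nonnegative polynomial of degree at most $2N\nu$, and $\Phi_i(\theta_i)=1$.

If the lines $\mathbb R\theta$ and $\mathbb R\theta_i$ make the angle $\alpha\le\pi/2$, then $\Phi_i(\theta)\le C(1+\kappa\alpha)^{-2N}$. At most $C(1+\kappa\alpha/A)^{N-1}$ of the lines $\mathbb R\theta_i$ lie within angle $\alpha$ of a given line. Summing over dyadic ranges of $\alpha$ gives

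$$\sum_i\Phi_i\le C,\qquad\int_S\Phi_i\,d\theta\le C\kappa^{1-N},\qquad\sum_{l\ne i}\Phi_l(\theta_i)\le CA^{-2N}. \tag{20}$$

*Step 3. The test function.* We attach a polynomial $Q_j$ to each $\varphi_j$.

- If $D_r(\varphi_j)>\kappa$, let $Q_j=t^{2\nu+1}$.
- Otherwise, in case (a) of Definition 2.2, let $Q_j=\prod_\tau(t-\tau)^r$, where $\tau$ runs over the breakpoints.
- Otherwise, in case (b), let $Q_j$ be a multiple of the denominator $Q$ of degree exactly $D_r(\varphi_j)$.

Let $\rho$ and $\Pi$ be given by Lemma 2.3. By (15),

$$\int_S\Pi\,d\theta\le C\kappa^{-N}\mathcal D. \tag{21}$$

Set

$$H(\theta,t)=\rho(\theta,t)\sum_{i=1}^m\Phi_i(\theta)h_{\omega_i}(t)=\sum_kA_k(\theta)U_{k,r}(t). \tag{22}$$

Since $\rho$ has degree at most $2\nu$ in $t$, only indices with $\delta\kappa-2\nu<k\le4\kappa+2\nu$ occur. For these,
$$\deg A_k\le(2N+2)\nu\le\delta\kappa-2\nu<k.$$
Also $H(-\theta,-t)=H(\theta,t)$, so $A_k$ has the parity of $k$.

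By (13),
$$F:=(-1)^{r/2}w_0^{-1}\partial_t^r(w_rH)=\sum_k\mu_kA_kU_{k+r,0},\qquad|\mu_k|\le C\kappa^r.$$
Since $r$ is even, Lemma 2.2 applies. It gives $T$ with

$$\int_BT(x)\varphi(\theta\cdot x)\,dx=(-1)^{r/2}\int_{-1}^1\varphi(t)\,\partial_t^r\big(w_r(t)H(\theta,t)\big)\,dt. \tag{23}$$

Using $0\le\rho\le1$, (19) and (20), we also get

$$\|T\|_2^2\le C\kappa^{N-1+2r}\int_S\|H(\theta,\cdot)\|_{(r)}^2\,d\theta\le C\kappa^{N-1+2r}\int_S\Big(\sum_i\Phi_i\Big)^2d\theta\le C\kappa^{2r}m. \tag{24}$$

*Step 4. $T$ is orthogonal to $G$.* Take $\theta=\eta_j$ and $\varphi=\varphi_j$ in (23). If $\rho(\eta_j,\cdot)\equiv0$, the integral vanishes. This always happens when $\deg Q_j>2\nu$.

Otherwise we integrate by parts $r$ times. The derivatives of $w_rH$ of order less than $r$ vanish at $t=\pm1$.

In case (a) they also vanish at the breakpoints, because $Q_j$ divides $\rho(\eta_j,\cdot)$. Since $\varphi_j^{(r)}=0$ on each piece, the integral is zero.

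In case (b), $\varphi_j^{(r)}\rho(\eta_j,\cdot)$ is a polynomial of degree at most $4\nu\le\delta\kappa$. It is orthogonal in $L_2(w_r)$ to every $h_{\omega_i}$, so again the integral is zero. Thus $\int_BTG=0$.

*Step 5. $T$ correlates with $u$.* Integration by parts in (23) gives
$$\int_BTu=\sum_i\omega_i^r\int_{-1}^1w_rH(\theta_i,t)\cos\omega_it\,dt.$$
Here
$$H(\theta_i,\cdot)=h_{\omega_i}-(1-\rho(\theta_i,\cdot))h_{\omega_i}+\rho(\theta_i,\cdot)\sum_{l\ne i}\Phi_l(\theta_i)h_{\omega_l},$$
and $\|1-\rho(\theta_i,\cdot)\|_{(r)}^2\le\Pi(\theta_i)$. By (19), (20) and the Cauchy–Schwarz inequality,

$$\int_BTu\ge\kappa^r\Big(2^{-r}\beta m-\Big(2m\sum_i\Pi(\theta_i)\Big)^{1/2}-CA^{-2N}m\Big). \tag{25}$$

The reproducing kernel of the spherical polynomials of degree at most $\kappa$ is bounded by $C\kappa^{N-1}$. Applying it to the nonnegative polynomial $\Pi\Phi_i$ gives $\Pi(\theta_i)\le C\kappa^{N-1}\int_S\Pi\Phi_i\,d\theta$. Hence, by (20) and (21),
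$$\sum_i\Pi(\theta_i)\le C\mathcal D/\kappa\le Ccm.$$

For $A$ large and $c$ small, (25) is therefore at least $2^{-r-1}\beta\kappa^rm$. By Step 4 and (24),
$$\|u-G\|_2\ge\frac{1}{\|T\|_2}\int_BTu\ge\frac{\sqrt m}{C}.$$
This proves (i).

For (ii), repeat Steps 3 and 4 with $H=\rho h_\kappa$. Then $\|T\|_2\le C\kappa^{r+(N-1)/2}$. By (21), for small $c$,
$$\int_BTu_\kappa=\kappa^r\int_S\int_{-1}^1w_r\rho h_\kappa\cos\kappa t\,dt\,d\theta\ge\kappa^r\Big(\beta-\Big(2\int_S\Pi\,d\theta\Big)^{1/2}\Big)\ge\frac\beta2\kappa^r.$$
This proves (ii).

Finally, the points $\pm\xi_i$ are at mutual distance at least $1$. Majorizing the indicator of $B$ by $e^{1-|x|^2}$ and expanding the square gives $\|u\|_2^2\le C_Nm$. The bound for $\|u_\kappa\|_2$ follows from the standard estimate $|u_\kappa(x)|\le C_N(\kappa|x|)^{-(N-1)/2}$. ∎

Putting the two sides together, we obtain our main result.

**Theorem 3.4.** *Let $\Sigma\subset\mathbb R^N$ be a non-conical analytic $d$-set, let $\sigma$ be of rational type, and let $s>0$. There are $c,C>0$ with the following property. For all large $\kappa$ there is a nonzero finite sum $u$ of functions $\cos(\xi\cdot x)$, $\xi\in\kappa\Sigma$, such that:*

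*(i) some $g_{q,\lambda}$-network $G$ with at most $C\kappa^d\ln\kappa$ neurons satisfies $\|u-G\|_\infty\le\kappa^{-s}\|u\|_2$;*

*(ii) every sum $G$ of at most $c\kappa^d$ ridge functions from $L_2(B)$ satisfies $\|u-G\|_2\ge c\|u\|_2$;*

*(iii) every $\sigma$-network $G$ with at most $c\kappa^{d+1}$ neurons satisfies $\|u-G\|_2\ge c\|u\|_2$.*

*For $\Sigma=S$ and $d=N-1$, statements (i)–(iii) also hold with $u=u_\kappa$, for every $\sigma$ of rational type.*

**Proof.** Choose $r$ and $D$ for $\sigma$ as after Definition 2.2. Take the point given by the non-conical condition. On a small cube about it, the map $z\mapsto\mathbb R\gamma(z)$ is bi-Lipschitz for the angular metric, and $\varrho/2\le|\gamma|\le\varrho$ for some $\varrho>0$.

In this cube take a grid whose mesh is a sufficiently large constant times $1/\kappa$. Its image under $\kappa\gamma$ consists of $m\asymp\kappa^d$ frequencies. They satisfy the hypothesis of Theorem 3.3(i), with $\varrho\kappa$ in place of $\kappa$. Let $u$ be the corresponding sum. Taking $G=0$ in that theorem shows that $\|u\|_2\asymp\sqrt m$.

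A sum of $n$ ridge functions has $\mathcal D\le\varrho\kappa n$, and a $\sigma$-network with $n$ neurons has $\mathcal D\le Dn$. This gives (ii) and (iii). The function $u$ is the real part of a superposition (11) of mass $m$. So Theorem 3.1 with $\varepsilon=\kappa^{-s-N}$ gives (i).

The argument for $u_\kappa$, which has mass $1$, is the same, using Theorem 3.3(ii). ∎

**Remark 3.1.** The order $m\kappa$ in Theorem 3.3(i) is attained by $\sigma(t)=t_+^k$, $k\ge1$. To see this, let $\mathcal M$ be the centred cardinal B-spline of degree $k$, and let $\Delta=\eta/\kappa$ with $\eta$ small. Take independent $y_i$, uniform on $[0,\Delta]$, and replace $\cos\omega_it$ by
$$\widehat{\mathcal M}(\omega_i\Delta)^{-1}\sum_{l\in\mathbb Z}\cos\big(\omega_i(y_i+l\Delta)\big)\,\mathcal M\Big(\frac{t-y_i}{\Delta}-l\Big).$$
On $[-1,1]$ this needs $O(\kappa/\eta)$ neurons. The errors are independent, have mean zero and are $O(\eta)$. Hence some choice of the $y_i$ gives $L_2$ error $O(\eta\sqrt m)$ with $O(m\kappa/\eta)$ neurons.

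Next we pass to a single function. Let $\mathcal E_n(f;\sigma)$ be the distance in $L_2(B)$ from $f$ to the $\sigma$-networks with $n$ neurons.

**Theorem 3.5.** *For every $N\ge2$ and $\alpha>0$ there is a real $f\in L_2(B)$ such that, for all $n\ge2$,*

$$\mathcal E_n(f;g_{q,\lambda})\le Cn^{-\alpha}, \tag{26}$$

*while every $\sigma$ of rational type satisfies*

$$\mathcal E_n(f;\sigma)\ge c_\sigma\,n^{-\alpha/2}(\ln n)^{-3\alpha},\qquad c_\sigma>0. \tag{27}$$

**Proof.** For $i\ge2$ put $\kappa_i=i!$, $m_i=(i-1)!$ and $\epsilon_i=(\kappa_i\ln\kappa_i)^{-\alpha}$. Define
$$v_i(x)=m_i^{-1/2}\sum_{l=1}^{m_i}\cos\Big(\kappa_i\Big(x_1\cos\frac{\pi l}{m_i}+x_2\sin\frac{\pi l}{m_i}\Big)\Big),\qquad f=\sum_{i\ge2}\epsilon_iv_i.$$
As at the end of the proof of Theorem 3.3, $\|v_i\|_2\le C$. So the terms after the $i$-th have total norm at most $C\epsilon_{i+1}$, and $\epsilon_{i+1}/\epsilon_i\to0$. Since $\mathcal E_n$ is nonincreasing, we may assume that $n$ is large.

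For (26), let $i$ be the largest index with $C_1\kappa_i\ln n\le n$, where $C_1$ is a large constant. Then $i\le C\ln n$. Apply Theorem 3.1 to each term of index at most $i$, with $\Sigma$ a circle and $\varepsilon=n^{-\alpha-2}$. Each of these terms has mass at most $n$, so the total error is $O(n^{-\alpha})$. The number of neurons is at most
$$C\sum_{j\le i}(\kappa_j+\ln n)\ln n\le n.$$
Also $\kappa_{i+1}>n/(C_1\ln n)$, so $\epsilon_{i+1}\le Cn^{-\alpha}$. This proves (26).

For (27), take $r$ and $D$ for $\sigma$, and take $c$ and $A$ from Theorem 3.3. Let $i$ be the least index with $Dn\le\frac c2m_i\kappa_i$. The directions in $v_i$ are separated by $\pi i/\kappa_i$, which is at least $A/\kappa_i$ for large $n$.

If $G$ is a $\sigma$-network with $n$ neurons, then $G-\sum_{j<i}\epsilon_jv_j$ is a sum of ridge functions with
$$\mathcal D\le Dn+\kappa_i\sum_{j<i}m_j\le c\,m_i\kappa_i.$$
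Theorem 3.3(i) gives
$$\|f-G\|_2\ge c\epsilon_i-C\epsilon_{i+1}\ge\tfrac c2\epsilon_i.$$
By the minimality of $i$, we have $\kappa_i^2\le Ci^3n$ and $i\le C\ln n$. Hence $\kappa_i\ln\kappa_i\le C\sqrt n\,(\ln n)^3$, and (27) follows. ∎

Since $\alpha$ may be arbitrarily small and the arctangent is analytic, this gap is not caused by saturation or by a lack of smoothness.

We finish by showing that the gain requires large weights.

**Theorem 3.6.** *Let $u$, $m$, $\kappa$ and $c$ be as in Theorem 3.3(i), with $r=2$. Let $G$ be a $\tanh$-network (1) with $|a_j|\le\Lambda$ and $\sum_{j\ge1}|c_j|\le e^L$, where $L\ge2$. If $\|u-G\|_2\le\frac c2\sqrt m$, then*

$$n\ge c_N\,\frac{m\kappa}{L\ln(\Lambda+L)}. \tag{28}$$

**Proof.** Choose an integer $p$ with $2\le p\le CL$ and $2e^L(3/5)^p|B|^{1/2}<c/2$. A neuron with $|b_j|>\Lambda+p$ is within $2e^{-2p}$ of a constant on $B$. The arguments of the other neurons lie in $[-R,R]$, where $R=2\Lambda+p$. We approximate $\tanh$ on this interval, starting from
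$$\tanh t=\sum_{l\ge0}\frac{2t}{t^2+y_l},\qquad y_l=\pi^2\big(l+\tfrac12\big)^2.$$

If $y_l<4R^2$ and $4^i\le y_l<4^{i+1}$, put $Y_i=\frac52\,4^i$ and multiply the $l$-th term by
$$1-\Big(\frac{Y_i-y_l}{t^2+Y_i}\Big)^p.$$
Its denominator becomes $(t^2+Y_i)^p$. If $y_l\ge4R^2$, multiply the term by $1-(-t^2/y_l)^p$. It becomes a polynomial of degree less than $2p$.

The new sum is a rational function of degree at most $Cp\ln R$. On $[-R,R]$ each term has changed by a relative amount at most $(3/5)^p$. The original terms have a common sign, so the total error is at most $(3/5)^p$.

Replace each neuron of $G$ by its constant or rational approximation. We obtain $\tilde G$ with $\|u-\tilde G\|_2<c\sqrt m$ and $\mathcal D\le Cnp\ln R$. Theorem 3.3(i) forces $\mathcal D>cm\kappa$, which gives (28). ∎

**Remark 3.2.** Written as $\tanh$-networks, the networks in Theorem 3.4(i) can be taken with $\Lambda=O(\kappa)$ and $L=O(\kappa\ln\kappa)$, by Theorem 2.1. Conversely, in the setting of Theorem 3.6, suppose that $m\asymp\kappa^d$, that $n=O(\kappa^d\ln\kappa)$, and that $\Lambda$ is polynomial in $\kappa$. Then (28) gives $L\ge c\kappa/\ln^2\kappa$. So the exponent $L$ is optimal up to logarithmic factors. We do not know whether the factor $\ln\kappa$ in Theorem 3.4(i) can be removed.

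## References

[1] G. A. Anastassiou, Rate of convergence of some neural network operators to the unit-univariate case, *J. Math. Anal. Appl.* 212 (1997), 237–262.

[2] G. A. Anastassiou, *Banach Space Valued Neural Network*, Springer, Cham, 2023.

[3] G. A. Anastassiou, $q$-Deformed and $\lambda$-parametrized hyperbolic tangent function based Banach space valued multivariate multi layer neural network approximations, *Ann. Univ. Sci. Budapest. Sect. Comput.* (2023).

[4] Z. Chen and F. Cao, The approximation operators with sigmoidal functions, *Comput. Math. Appl.* 58 (2009), 758–765.

[5] B. DasGupta and G. Schnitger, The power of approximating: a comparison of activation functions, *Adv. Neural Inf. Process. Syst.* 5 (1993), 615–622.

[6] T. De Ryck, S. Lanthaler and S. Mishra, On the approximation of functions by tanh neural networks, *Neural Networks* 143 (2021), 732–750.

[7] R. Eldan and O. Shamir, The power of depth for feedforward neural networks, *Proc. 29th Conference on Learning Theory* (2016), 907–940.

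[8] V. N. Konovalov, D. Leviatan and V. E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, *J. Approx. Theory* 152 (2008), 20–51.

[9] J. Li, T. Mao and J. Xu, Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations, arXiv:2608.18520 (2026).

[10] Y. Liu, Z. Wang, L. Wu and S. Zhang, Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations, arXiv:2602.19691 (2026).

[11] B. F. Logan and L. A. Shepp, Optimal reconstruction of a function from its projections, *Duke Math. J.* 42 (1975), 645–659.

[12] V. E. Maiorov and R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, *Adv. Comput. Math.* 13 (2000), 79–103.

[13] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.* 8 (1996), 164–177.

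[14] A. Moiola, R. Hiptmair and I. Perugia, Plane wave approximation of homogeneous Helmholtz solutions, *Z. Angew. Math. Phys.* 62 (2011), 809–837.

[15] K. I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, *Proc. Steklov Inst. Math.* 219 (1997), 265–280.

[16] E. Parolin, D. Huybrechs and A. Moiola, Stable approximation of Helmholtz solutions in the disk by evanescent plane waves, *ESAIM Math. Model. Numer. Anal.* 57 (2023), 3499–3536.

[17] P. P. Petrushev, Approximation by ridge functions and neural networks, *SIAM J. Math. Anal.* 30 (1998), 155–189.

[18] M. Tang and A. Townsend, Rational neural networks have expressivity advantages, arXiv:2602.12390 (2026).

[19] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, Amer. Math. Soc. Colloq. Publ. 20, 1935.
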